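# Uniform rank in the best chart: a subpolynomial bound for Hölder fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field has rank one in a chart which follows its level sets, but the construction of such a chart needs a band without critical points. Tran and Truong ask for lower bounds on the least $\varepsilon$-rank over nonsingular charts. We study this least rank for charts of the whole cube $[0,1]^d$, $d\ge2$, with the rank in the canonical format and the error in the uniform norm. We show three things. First, for Hölder fields which vanish on the boundary, no lower bound by a power of $1/\varepsilon$ holds. Every such field has $\varepsilon$-rank $\exp(O(\sqrt{\log(1/\varepsilon)}))$ after a smooth diffeomorphism of the cube, with no hypothesis on its level sets or critical points. Second, if the field is also Lipschitz, then for each $\tau>0$ the rank $O(\varepsilon^{-\tau})$ is reached by a chart whose distortion is polynomial in $1/\varepsilon$. Third, the least rank is unbounded. For each $k$, one radial $C^k$ field has $\varepsilon$-rank at least a constant times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ after every homeomorphism of the cube, and one radial $C^\infty$ field always has infinite rank. Our charts depend on the field and on the tolerance, and a gap remains between the two bounds.

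## 1. Introduction

In Cartesian coordinates, a Lipschitz field can need a rank which is a large power of the inverse tolerance. Divide $[0,1]^d$ into $n^d$ cells, with $n$ a power of two, and put a pyramid of height $\pm1/(2n)$ on each cell. Choose the signs so that one unfolding contains a Hadamard matrix of order $n^{\lfloor d/2\rfloor}$. All singular values of that matrix are equal, so a uniform error $\varepsilon=1/(4n)$ requires rank at least $\frac34(4\varepsilon)^{-\lfloor d/2\rfloor}$.

A change of coordinates can lower the rank. Tran and Truong [1, §2] show that a field $U=G\circ\phi$ has rank one in a chart which follows the level sets of $\phi$, on a band where $\nabla\phi\ne0$. For analytic $G$, they also bound the cost of following the level sets inexactly [1, §4]. They note that their chart breaks down at critical points, and they leave open a lower bound for the least $\varepsilon$-rank over nonsingular charts [1, §8, problem (ii)].

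Here we ask *how small the rank of a general field can be made by one nonsingular chart of the whole domain*. For a Hölder field which vanishes on the boundary, it can be made smaller than every power of $1/\varepsilon$, in every dimension. It cannot always be made bounded. The contributions are as follows.

1. *One coordinate can carry the whole position* (Section 3). We build an explicit change of variables under which each point either lands on a node of a given grid, or has its image determined, to a prescribed precision, by one of its coordinates. It gives a polylogarithmic projective norm to every bounded function which vanishes at the interior nodes and is constant on the boundary (Theorem 3.2).

2. *The chart absorbs the error* (Sections 4 and 5). Let $U$ be $L$-Lipschitz, bounded by one, and zero on the boundary. For each integer $s\ge1$, some chart of distortion at most $(L/\varepsilon)^{C^s}$ gives uniform $\varepsilon$-rank at most
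$$C^s\,\varepsilon^{-2/s}\log^C(L/\varepsilon),$$
where $C$ depends only on $d$ (Theorem 5.3). For Hölder fields which vanish on the boundary, this yields rank $\exp(O(\sqrt{\log(1/\varepsilon)}))$. By extension, the same holds for any Hölder field on a compact subset of the open cube (Corollary 5.4).

3. *Bounded rank is out of reach* (Section 6). For each $k$, there is a radial $C^k$ field whose uniform $\varepsilon$-rank is at least $c_k\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in every chart of the cube, for all small $\varepsilon$. There is also a radial $C^\infty$ field of infinite rank in every such chart (Theorem 6.1). Both have rank one in polar coordinates.

Several tools are classical. We pass from a projective norm to a rank by Maurey's sampling argument [2]. Its matrix counterpart, through random embeddings, appears in [3, 4], with extensions in [5, 6]. The logarithmic norm of a comparison is that of triangular truncation [7], and bounding such norms through a communication protocol is standard [8]. Sampling alone costs a factor $\varepsilon^{-2}$. The new ingredients of the upper bound are the map of Section 3 and an iteration which removes this factor by absorbing the sampling error into the chart.

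*Related work.* Rank bounds for Sobolev classes in fixed coordinates are polynomial in $1/\varepsilon$ [9]. Dektor and Venturi [10] lower tensor ranks by optimizing over linear maps. They observe that a nonlinear transport can give a probability density rank one, but a density is multiplied by the Jacobian, whereas a field is only composed with the map. Eigel, Miranda, Nouy, and Sommer [11] study compositions of tensor trains and count the parameters of all layers. Kolmogorov's superposition theorem [12] represents every continuous function, but uses $2d+1$ inner variables rather than a chart. Improving a function by a homeomorphism is an old theme of Fourier analysis, beginning with the Pál–Bohr theorem; see [13, 14]. We know of no earlier subpolynomial rank bound for a Hölder class under changes of coordinates.

*Scope and outline.* The upper bounds are for the canonical rank, so they hold for every tensor-train and Tucker rank too. They are existence statements and do not count the storage of the chart. Section 2 fixes the notation, Sections 3–6 contain the results, and Section 7 discusses what remains open. Appendix A holds two deferred proofs.

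## 2. The uniform rank

This section collects definitions and two standard facts.

*Notation.* Let $Q=[0,1]^d$ with $d\ge2$. Distances $|x|$ and Lipschitz constants refer to the maximum norm, and $|x|_2$ is the Euclidean norm. Logarithms are to base two. The letter $C$ denotes constants which depend only on $d$. We write $\{y\}$ for the fractional part, $\operatorname{med}$ for the median of three numbers, and $\operatorname{osc}F=\max F-\min F$. The points of $\Gamma_n=\{0,1/n,\dots,1\}^d$ are called *nodes*.

A *chart* is a $C^\infty$ diffeomorphism $X$ of $Q$ onto itself. Its *distortion* is $D(X)=\max\{\operatorname{Lip}X,\operatorname{Lip}X^{-1}\}$.

**Definition 2.1.** The *rank* of a function $g$ on $Q$ or on $\Gamma_n$ is the least $r$ for which $g(x)=\sum_{k=1}^r\prod_{l=1}^dg_{k,l}(x_l)$. The *uniform $\varepsilon$-rank* of $F$ is
$$r^\infty_\varepsilon(F)=\min\{\operatorname{rank}g:\ \|F-g\|_\infty\le\varepsilon\}.$$

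If $g$ is within $\varepsilon$ of $U\circ X$, then the reconstruction $g\circ X^{-1}$ is within $\varepsilon$ of $U$ at every physical point. Moreover, sample $U\circ X$ on any tensor grid, and let $\bar U>0$ be the root mean square of the samples. Then $r^\infty_\varepsilon(U\circ X)$ bounds the relative Frobenius rank, as used in [1], of every unfolding at tolerance $\varepsilon/\bar U$.

The error should not be measured only on a grid fixed before the chart. A chart can move all interior nodes of that grid into one tiny ball. A field which vanishes on $\partial Q$ then has samples arbitrarily close to rank one, and they say nothing about the rest of the field.

For $f:\Gamma_n\to\mathbb R$, the *projective norm* $\|f\|_{\pi,n}$ is the least value of $\sum_k|\lambda_k|$ over the representations
$$f(x)=\sum_k\lambda_k\prod_{l=1}^df_{k,l}(x_l),\qquad |f_{k,l}|\le1.$$
It satisfies $\|fg\|_{\pi,n}\le\|f\|_{\pi,n}\|g\|_{\pi,n}$. A *comparison* tests $\alpha(x_l)$ against $\beta(x_{l'})$, where $\alpha,\beta$ are arbitrary real functions and $l=l'$ is allowed. Its three *outcomes* are $<$, $=$, and $>$.

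**Lemma 2.2 (Comparisons and sampling).** *Let $n\ge2$.*

(a) *The indicator of an outcome of a comparison has projective norm at most $\lceil\log(2n+2)\rceil$.*

(b) *For $f:\Gamma_n\to\mathbb R$ and $\eta>0$, there is $g$ with $|f-g|\le\eta$ on $\Gamma_n$ and $\operatorname{rank}g\le1+C\eta^{-2}\|f\|_{\pi,n}^2\log n$.*

*Proof.* (a) The two functions take at most $2n+2$ values on the grid. Replace these values, in order, by integers with $\lceil\log(2n+2)\rceil$ binary digits. With independent random signs $\sigma_a$, the indicator of equality is $\mathbb E[\sigma_{\alpha(x_l)}\sigma_{\beta(x_{l'})}]$, which has norm at most one. Split a strict inequality according to the first digit at which the two integers differ. Each part is an equality of prefixes times two univariate indicators, so it also has norm at most one.

(b) We may assume $f\ne0$. Write $f=\|f\|_{\pi,n}\mathbb E h$, where $h$ is a random product with $|h|\le1$, and average $r$ independent copies. By Hoeffding's inequality, the error at a given node exceeds $\eta$ with probability at most $2\exp(-r\eta^2/(2\|f\|_{\pi,n}^2))$. A union bound over the $(n+1)^d$ nodes finishes the proof. ∎

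## 3. One coordinate can carry the whole position

A function of a single coordinate has rank one, however rough it is. We therefore look for a map under which one computational coordinate determines all the physical ones. Which coordinate does so may vary from point to point, provided that a bounded number of comparisons identifies it.

### 3.1. The staircase shear

Let $N\ge2$, and let $M$ be a positive multiple of $N$. For $0\le k\le M+1$ and $y\in[0,1]$, put
$$h_k(y)=\frac1N\Big(\lfloor Ny\rfloor+\operatorname{med}\big(0,\ 2M\{Ny\}+k-M-1,\ 1\big)\Big).$$
The function $h_k$ is continuous, nondecreasing, and $2M$-Lipschitz. It fixes the multiples of $1/N$, and $h_k\le h_{k+1}$. Between two consecutive multiples of $1/N$, it does all its rising on one short interval, whose position records $k$.

For $i\ne j$, the *staircase shear* $\Sigma=\Sigma_{i,j,M}:Q\to Q$ changes only the coordinate $x_j$, and replaces it by
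$$\psi(x_i,x_j)=\operatorname{med}\big(h_k(x_j),\ \{Mx_i\},\ h_{k+1}(x_j)\big),\qquad k=\lfloor Mx_i\rfloor. \tag{3.1}$$

**Lemma 3.1 (Properties of the shear).** *Write $y=\Sigma(x)$ and $M'=2M^2$.*

(i) *$\Sigma$ is $2M$-Lipschitz and maps each closed cell of $\Gamma_N$ into itself. It does not change a coordinate which is a multiple of $1/N$.*

(ii) *For $0<\kappa<1$, $\Sigma$ is uniformly within $2\kappa$ of a chart of distortion at most $4M/\kappa$.*

(iii) *The outcomes of five comparisons between functions of $x_i$ and of $x_j$ divide $Q$ into pieces. Each piece can be assigned one of three kinds, so that on it the following holds.*

- Idle: *$y_j$ is a multiple of $1/N$ and a function of $\lfloor M'x_j\rfloor$.*
- Read: *$y_j$ is a function of $x_j$. Both $\lfloor My_i\rfloor$ and $\lfloor My_j\rfloor$ are functions of $\lfloor M'x_j\rfloor$.*
- Swap: *$y_j$ is a function of $x_i$. Moreover, $\lfloor My_j\rfloor$ is a function of $\lfloor M'x_i\rfloor$, and $\lfloor My_i\rfloor$ is a function of $\lfloor M'x_j\rfloor$.*

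*In all cases, $\lfloor My_l\rfloor$ is a function of $\lfloor M'x_l\rfloor$ for each $l\ne j$.*

*Proof.* (i) The median in (3.1) equals $h_k(x_j)$ when $\{Mx_i\}=0$, and tends to $h_{k+1}(x_j)$ as $\{Mx_i\}\to1$. Thus, $\psi$ is continuous. It is $2M$-Lipschitz on each strip where $k$ is constant, hence everywhere. It is nondecreasing in $x_j$, and equals $x_j$ when $x_j$ is a multiple of $1/N$. This gives the other assertions.

(ii) Take a bivariate Bernstein polynomial $B\psi$ within $\kappa$ of $\psi$. It is nondecreasing in $x_j$, takes the values $0$ and $1$ at $x_j=0$ and $x_j=1$, and has partial derivatives bounded by $2M$. Replace $\psi$ by $(1-\kappa)B\psi+\kappa x_j$. The derivative in $x_j$ is then at least $\kappa$, so the map is a chart. Its Lipschitz constant is at most $4M$, and that of its inverse is at most $(2M+1)/\kappa$.

(iii) Put $m=\lfloor2M\{Nx_j\}\rfloor$ and
$$\varphi_1=\frac{\lfloor Nx_j\rfloor}{N},\quad \varphi_2=\varphi_1+\frac{\{2MNx_j\}}N,\quad \varphi_3=\varphi_1+\frac1N,\quad \varphi_4=\{Mx_i\}.$$
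Then $h_k(x_j)$ is $\varphi_1$, $\varphi_2$, or $\varphi_3$ according as $m$ is less than, equal to, or greater than $M+1-k$. Compare $m$ with $M-k$ and with $M+1-k$, and compare each of $\varphi_1,\varphi_2,\varphi_3$ with $\varphi_4$. On each resulting piece, $y_j=\varphi_a$ for a fixed index $a$.

If $m\notin\{M-k,M+1-k\}$, then $h_k(x_j)=h_{k+1}(x_j)$, and we can take $a=1$ or $a=3$. This is the idle case. Otherwise, $m$ determines $k=\lfloor My_i\rfloor$ on the piece. We call the piece a read if $a\le3$, and a swap if $a=4$.

For positive integers $p,q$, we have $\lfloor p\{qz\}\rfloor=\lfloor pqz\rfloor-p\lfloor qz\rfloor$. Also, $\lfloor qz\rfloor$ is a function of $\lfloor M'z\rfloor$ whenever $q$ divides $M'$. Since $N$ divides $M$, these facts show that $\lfloor M'x_j\rfloor$ determines $m$ and $\lfloor M\varphi_a\rfloor$ for $a\le3$, and that $\lfloor M'x_i\rfloor$ determines $\lfloor M\varphi_4\rfloor$. They also give the last assertion. ∎

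### 3.2. Composing the shears

**Theorem 3.2 (Small projective norm).** *Let $N\ge2$, and let $R$ be a positive multiple of $N$. There are a chart $Z$ with $D(Z)\le R^C$ and a map $\widehat Z:Q\to Q$ with the following properties.*

(i) *$|Z(x)-\widehat Z(x)|\le2/R$ and $|\widehat Z(x)-x|\le1/N$ for all $x$, and $\widehat Z(\partial Q)\subset\partial Q$.*

(ii) *Let $V:Q\to\mathbb R$ be bounded, constant on $\partial Q$, and zero at the interior nodes of $\Gamma_N$. Then, for every $n\ge2$,*
$$\|V\circ\widehat Z\|_{\pi,n}\le C(\log n)^C\|V\|_\infty .$$

No continuity of $V$ is assumed.

*Proof.* We compose a fixed list of shears and track which physical coordinates each computational coordinate determines.

*Step 1: the maps.* A *round for $j$* lists the $d-1$ pairs $(i,j)$ with $i\ne j$. For $j=1,\dots,d$ in turn, take $d^2$ consecutive rounds for $j$. This gives pairs $(i_t,j_t)$, $1\le t\le T=d^3(d-1)$. Put $M_0=R$, $M_t=2M_{t-1}^2$, and $\Sigma_t=\Sigma_{i_t,j_t,M_{t-1}}$. For $x\in Q$, define
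$$x^T=x,\qquad x^{t-1}=\Sigma_t(x^t),\qquad \widehat Z(x)=\lfloor Rx^0\rfloor/R,$$
with the floor taken coordinatewise.

The shears and the rounding map each closed cell of $\Gamma_N$ into itself and keep the coordinates which are multiples of $1/N$. This proves the last two assertions of (i). Let $Z$ be the composition $\Sigma_1\circ\dots\circ\Sigma_T$ with each shear replaced by the chart of Lemma 3.1(ii). Then
$$|Z(x)-x^0|\le2\kappa T\prod_{t<T}(2M_t).$$
Since $M_t\le R^C$, a choice $\kappa=R^{-C}$ makes this at most $1/R$. This proves (i) and the distortion bound.

*Step 2: the pieces.* Let $\omega$ list the outcomes of the $5T$ comparisons, those of $\Sigma_t$ being made at $x^t$. Let $E_\omega$ be the set of $x$ with list $\omega$.

Consider the set on which the outcomes for $\Sigma_{t+1},\dots,\Sigma_T$ agree with $\omega$. By Lemma 3.1(iii) and downward induction on $t$, each coordinate of $x^t$ is a function of a single coordinate of $x$ on this set. There, the five comparisons for $\Sigma_t$ are therefore comparisons in $x$. It follows that $\mathbf 1_{E_\omega}$ is a product of $5T$ indicators of outcomes. By Lemma 2.2(a),
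$$\|\mathbf 1_{E_\omega}\|_{\pi,n}\le\lceil\log(2n+2)\rceil^{5T}.$$
There are at most $3^{5T}$ lists. It remains to show that, on each nonempty $E_\omega$, the function $V\circ\widehat Z$ agrees with one of projective norm at most $2\|V\|_\infty$.

*Step 3: the image is a node.* Suppose that, for every $j$, some shear with $j_t=j$ is idle. Then $x_j^{t-1}$ is a multiple of $1/N$, and the remaining shears do not change it. Hence, $\widehat Z(x)=x^0\in\Gamma_N$, and
$$V(\widehat Z(x))=V|_{\partial Q}\cdot\Big(1-\prod_{l=1}^d\mathbf 1_{(0,1)}(x^0_l)\Big).$$
By Step 2, each factor of the product depends on one coordinate of $x$. This gives the required bound.

*Step 4: one coordinate determines the image.* Otherwise, there is an index $j_*$ for which no shear with $j_t=j_*$ is idle. Start with the sets $S_l=\{l\}$, $1\le l\le d$. For $t=1,\dots,T$, update them according to the kind of $\Sigma_t$, where $(i,j)=(i_t,j_t)$:
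$$(S_i,S_j)\ \longmapsto\ \begin{cases}(S_i,\ S_j)&\text{idle},\\ (S_i,\ S_i\cup S_j)&\text{read},\\ (S_i\cup S_j,\ S_i)&\text{swap}.\end{cases}$$
Lemma 3.1(iii) gives the following by induction on $t$. After update $t$, the coordinates of $\widehat Z(x)$ with indices in $S_l$ are functions of $\lfloor M_tx^t_l\rfloor$ on $E_\omega$.

The union of the sets is always $\{1,\dots,d\}$. During the rounds for $j_*$, the sets $S_i$ with $i\ne j_*$ never shrink, so together they grow at most $d(d-1)$ times. Hence, there is one of these $d^2$ rounds in which none of them grows. A swap in that round must have $S_{j_*}\subset S_i$, and then it acts as a read. So, at the end of the round, $S_{j_*}=\{1,\dots,d\}$.

Every update preserves the existence of a set equal to $\{1,\dots,d\}$. After update $T$, therefore, $\widehat Z(x)$ is a function of a single coordinate of $x$ on $E_\omega$. So is $V(\widehat Z(x))$, which gives the required bound. ∎

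## 4. Nodes can be moved along level sets

Theorem 3.2 needs a residual which vanishes at the nodes. We will obtain one by moving each node to a point where the field takes the value of the current approximation. That point may be far away. What matters is that it can be reached without changing the field much.

For continuous $F$ and $b>0$, let $O_b(F,p)$ be the component of $\{x\in Q:|F(x)-F(p)|<b\}$ which contains $p$. It is relatively open, hence path connected.

**Proposition 4.1 (Moving all nodes at once).** *Let $F$ be Lipschitz, let $N\ge2$, and let $b>0$ satisfy $b\ge\operatorname{Lip}F/N$. For each interior node $v$ of $\Gamma_N$, choose $z_v\in O_b(F,v)$. Then there is a chart $Y$ with*
$$D(Y)\le N^C,\qquad \|F\circ Y-F\|_\infty\le19b,\qquad |Y(v)-z_v|\le2/N\quad\text{for all such }v.$$

The proof is in Appendix A.1. It groups the nodes into clusters on which $F$ varies little, runs a closed tube through each cluster, and twists the tubes. The controlled motion of finitely many points goes back to Oxtoby and Ulam [15], and the tour around a spanning tree is familiar from coverage planning [16]. The point needed here is the polynomial bound on the distortion.

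## 5. The chart absorbs the error

An approximation which exceeds the maximum of the field cannot be matched by moving a node. We therefore keep the approximation inside the range of values which the field takes nearby, with a margin.

Define the *local range* $I_b(F,p)=F(O_b(F,p))$. It is an interval which contains $F(p)$ and increases with $b$. It has four further properties.

- **(R1)** For a chart $Y$, $I_b(F\circ Y,p)=I_b(F,Y(p))$.
- **(R2)** If $|p-p'|\operatorname{Lip}F\le\eta$, then $I_b(F,p)\subset I_{b+\eta}(F,p')$. To see this, join $p'$ to $p$ by a segment.
- **(R3)** If $\operatorname{osc}F\ge2b$, then $I_b(F,p)$ has length at least $b$. Indeed, $O_b(F,p)\ne Q$, and $|F-F(p)|=b$ on its relative boundary.
- **(R4)** If $F$ is constant on $\partial Q$, then $I_b(F,p)$ is the same for all $p\in\partial Q$, because $\partial Q$ is connected.

We write $[a\pm\eta]$ for $[a-\eta,a+\eta]$.

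**Definition 5.1.** A function $f$ is an *inner approximation of $F$ at scale $\delta$* if it is constant on $\partial Q$ and
$$[f(p)\pm\delta]\subset I_{11\delta}(F,p)\qquad\text{for all }p\in Q.$$

In particular, $\|F-f\|_\infty\le11\delta$.

### 5.1. One stage

The next result passes from scale $\delta$ to a smaller scale $\eta$. Apart from logarithms, its cost in rank depends only on the ratio $\delta/\eta$.

**Proposition 5.2 (Refinement).** *Let $F$ be constant on $\partial Q$, with $\operatorname{osc}F=1$. Let $f$ be an inner approximation of $F$ at scale $\delta\le1/10$, and let $0<\eta\le\delta/4$. Suppose that $\operatorname{Lip}F$, $\operatorname{Lip}f$, and $1/\eta$ are at most $\Lambda$. Then there are a chart $X$ and a function $g$ such that $f+g$ is an inner approximation of $F\circ X$ at scale $\eta$, and*
$$D(X)\le\Lambda^C,\qquad \operatorname{Lip}g\le\Lambda^C,\qquad \operatorname{rank}g\le C(\log\Lambda)^C(\delta/\eta)^2.$$

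The function $f$ is not composed with $X$, so it keeps its rank.

*Proof.* We move the nodes so that the residual vanishes there, apply Theorem 3.2, and sample. Note that $\Lambda\ge40$. Put $N=\lceil2\Lambda^2\rceil$, so that $2\Lambda/N\le\eta$.

*Step 1: matching $f$ at the nodes.* Let $v$ be an interior node of $\Gamma_N$. Since $4\eta\le\delta$, the set $O_{11\delta}(F,v)$ contains a path from the level $f(v)-4\eta$ to the level $f(v)+4\eta$. On a suitable subpath, the range of $F$ is exactly $[f(v)\pm4\eta]$. Choose $z_v$ on this subpath with $F(z_v)=f(v)$. Then $[f(v)\pm4\eta]\subset I_{5\eta}(F,z_v)$.

Apply Proposition 4.1 with $b=11\delta$, and put $F_1=F\circ Y$. By (R1), (R2), and that proposition,
$$[f(v)\pm4\eta]\subset I_{6\eta}(F_1,v),\qquad \|F_1-f\|_\infty\le220\delta. \tag{5.1}$$

*Step 2: the residual.* Define $H(p)=f(p)$ at the interior nodes of $\Gamma_N$. At all other points, let $H(p)$ be the midpoint of $I_{9\eta}(F_1,p)$. Since $18\eta\le1$, (R3) and (5.1) give
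$$[H(p)\pm4\eta]\subset I_{9\eta}(F_1,p)\qquad\text{for all }p\in Q. \tag{5.2}$$
The function $V=H-f$ vanishes at the interior nodes and is constant on $\partial Q$ by (R4). It satisfies $\|V\|_\infty\le9\eta+220\delta\le223\delta$.

*Step 3: the correction.* Choose a multiple $R\le\Lambda^C$ of $N$ with $2\operatorname{Lip}F_1/R\le\eta$. Take $Z,\widehat Z$ from Theorem 3.2, and put
$$X=Y\circ Z,\qquad F_2=F\circ X=F_1\circ Z.$$
Then $D(X)\le\Lambda^C$. Choose an integer $n\le\Lambda^C$ with $\Lambda/n\le\eta$ and $\operatorname{Lip}F_2/n\le\eta$. Theorem 3.2(ii) and Lemma 2.2(b) give a function $g$ on $\Gamma_n$, of the stated rank, with
$$|g-V\circ\widehat Z|\le\eta\quad\text{on }\Gamma_n. \tag{5.3}$$

On $\partial Q$, the function $V\circ\widehat Z$ equals a constant $c$. Replace $g$ by $c+(g-c)\prod_l\mathbf 1_{(0,1)}(x_l)$. This preserves (5.3) and raises the rank by at most two.

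Now extend each univariate factor of $g$ by linear interpolation. The rank does not increase, and the result is the multilinear interpolant of $g$. It is constant on $\partial Q$, and $\operatorname{Lip}g\le2dn\|g\|_\infty\le\Lambda^C$.

*Step 4: the new margin.* Let $w\in\Gamma_n$. Since $|\widehat Z(w)-w|\le1/N$, (5.3) gives
$$\big|(f+g)(w)-H(\widehat Z(w))\big|\le\big|f(w)-f(\widehat Z(w))\big|+\eta\le2\eta.$$
By (5.2), (R2), and (R1),
$$[(f+g)(w)\pm2\eta]\subset I_{9\eta}(F_1,\widehat Z(w))\subset I_{10\eta}(F_1,Z(w))=I_{10\eta}(F_2,w).$$
Finally, let $p$ lie in a cell of $\Gamma_n$. By (R2), the interval $I_{11\eta}(F_2,p)$ contains $[(f+g)(w)\pm2\eta]$ for every corner $w$ of that cell. The value $(f+g)(p)$ is within $\Lambda/n\le\eta$ of a convex combination of the corner values. Therefore, $[(f+g)(p)\pm\eta]\subset I_{11\eta}(F_2,p)$. ∎

### 5.2. The bound

**Theorem 5.3 (Rank against distortion).** *Let $U:Q\to[-1,1]$ vanish on $\partial Q$ and be $L$-Lipschitz, with $L\ge1$. Let $0<\varepsilon\le1/2$, and let $s\ge1$ be an integer. Then there is a chart $X$ with*
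$$r^\infty_\varepsilon(U\circ X)\le C^s\,\varepsilon^{-2/s}\log^C(L/\varepsilon),\qquad D(X)\le(L/\varepsilon)^{C^s}.$$

*Proof.* If $\operatorname{osc}U\le\varepsilon$, the zero function and the identity chart suffice. Otherwise, put $F_0=U/\operatorname{osc}U$, which is $(L/\varepsilon)$-Lipschitz, and set
$$\delta_k=\tfrac1{10}\big(\varepsilon^{1/s}/4\big)^k,\qquad \Lambda_0=10\cdot4^sL/\varepsilon\ge1/\delta_s .$$
We have $I_{11\delta_0}(F_0,p)=F_0(Q)$ for every $p$. Hence, the constant $f_0$ equal to the midpoint of $F_0(Q)$ is an inner approximation at scale $\delta_0$.

Apply Proposition 5.2 successively with $(\delta,\eta)=(\delta_{k-1},\delta_k)$, for $1\le k\le s$. This gives $F_k=F_{k-1}\circ X_k$ and $f_k=f_{k-1}+g_k$. Each $F_k$ has oscillation one and vanishes on $\partial Q$. The quantities $\operatorname{Lip}F_k$, $\operatorname{Lip}f_k$, and $D(X_k)$ are at most $\Lambda_k=\Lambda_{k-1}^C$. Thus, after enlarging $C$,
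$$\log\Lambda_k\le C^s\log(L/\varepsilon),\qquad \operatorname{rank}g_k\le C^s\varepsilon^{-2/s}\log^C(L/\varepsilon).$$
Put $X=X_1\circ\dots\circ X_s$. Since $\operatorname{osc}U\le2$,
$$\|U\circ X-(\operatorname{osc}U)f_s\|_\infty\le22\,\delta_s\le\varepsilon .$$
Adding the ranks and multiplying the distortions gives both bounds. ∎

For fixed $\tau>0$ and $L$, any fixed $s>2/\tau$ gives rank $O(\varepsilon^{-\tau})$ with distortion polynomial in $1/\varepsilon$. Letting $s$ grow gives the main consequence.

**Corollary 5.4 (Hölder fields: subpolynomial rank).** *Let $0<\alpha\le1$ and $0<\varepsilon\le1/2$.*

(a) *Suppose that $U$ vanishes on $\partial Q$ and $|U(x)-U(y)|\le|x-y|^\alpha$ on $Q$. Then there is a chart $X$ with*
$$r^\infty_\varepsilon(U\circ X)\le\alpha^{-C}\,2^{C\sqrt{\log(1/\varepsilon)}}.$$

(b) *Let $U$ be any $\alpha$-Hölder field on a compact set $\Omega\subset(0,1)^d$. Then there are a chart $X$ and a function $g$ with $|U-g\circ X^{-1}|\le\varepsilon$ on $\Omega$ and $\operatorname{rank}g\le C_U2^{C\sqrt{\log(1/\varepsilon)}}$. The constant $C_U$ does not depend on $\varepsilon$.*

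*Proof.* (a) Take $n=\lceil(2/\varepsilon)^{1/\alpha}\rceil$. The multilinear interpolant of $U$ on $\Gamma_n$ is within $\varepsilon/2$ of $U$. It is bounded by one, vanishes on $\partial Q$, and is $dn$-Lipschitz. Apply Theorem 5.3 to it, with tolerance $\varepsilon/2$ and $s=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$. The logarithm in that theorem is then at most $C\alpha^{-1}\log(1/\varepsilon)$, and the bound follows.

(b) Set $U=0$ on $\partial Q$. This gives an $\alpha$-Hölder function on $\Omega\cup\partial Q$, with some constant $A\ge1$. McShane's formula $\inf_y\big(U(y)+A|x-y|^\alpha\big)$ extends it to $Q$ with the same constant. Apply (a) to $U/A$ at tolerance $\varepsilon/A$. ∎

## 6. Bounded rank is out of reach

In a polar chart, every radial field has rank one. We now show that a chart of the whole cube cannot match this, even if it is only a homeomorphism. The profile is built from sums of Weierstrass type,
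$$u_j(t)=\sin^2(41^j\pi t),\qquad W_K=u_1+\dots+u_K,\qquad W_0=0.$$
Fix a smooth function $\chi$, compactly supported in $(0,7)$ and equal to one on $[1,6]$. Let $x_*$ be the center of $Q$. For amplitudes $a_K>0$, put
$$U=G\circ\phi,\qquad \phi(x)=1-9|x-x_*|_2^2,\qquad G(z)=\sum_{K\ge1}a_K\,(\chi W_K)\big(7(2^Kz-1)\big). \tag{6.1}$$
The $K$th term is supported in $2^{-K}<z<2^{1-K}$, so the supports are disjoint. The field $U$ vanishes near $\partial Q$.

**Theorem 6.1 (A lower bound in every chart).**

(a) *Let $k\ge1$ be an integer and $a_K=100^{-kK}$. Then $U\in C^k$, and there are $c_k,\varepsilon_k>0$ such that*
$$r^\infty_\varepsilon(U\circ X)\ge c_k\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
*for every $0<\varepsilon\le\varepsilon_k$ and every homeomorphism $X$ of $Q$.*

(b) *Let $a_K=2^{-K^2}$. Then $U\in C^\infty$, and $U\circ X$ has infinite rank for every homeomorphism $X$ of $Q$.*

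A single value of $W_K$ says little about its $K$ terms. The values along a long path, however, determine each term approximately, even when the parametrization of the path is unknown.

**Lemma 6.2 (A path reveals every term).** *Let $\psi_1,\psi_2$ be continuous real functions on a compact interval $J$, with $\operatorname{osc}\psi_1\ge1$. Suppose that $|W_K\circ\psi_1-W_K\circ\psi_2|\le1/4$ on $J$. Then $|u_j\circ\psi_1-u_j\circ\psi_2|<0.9$ on $J$ for all $1\le j\le K$.*

Appendix A.2 proves the lemma.

*Proof of Theorem 6.1.* The $K$th term of $G$ has $C^k$ norm at most a constant, depending on $k$, times $a_KK\,82^{kK}$. This gives the stated smoothness. We claim that
$$r^\infty_\varepsilon(U\circ X)\ge\frac{K}{\log(16K+2)}\qquad\text{whenever }\varepsilon\le a_K/16. \tag{6.2}$$
Part (a) follows by taking the largest admissible $K$, and part (b) by letting $K\to\infty$. To prove (6.2), we find $2^K$ separated rows inside one rectangle.

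*Step 1: the rectangle.* Put $\Psi=7(2^K\phi\circ X-1)$. It is negative on $\partial Q$, and at least $7$ at the point $X^{-1}(x_*)$. Freeze all coordinates but the first two at their values at this point, and let $a$ be its first coordinate. There is a compact interval $J$ with $\Psi(\{a\}\times J)=[2,5]$.

Let $a'>a$ be the first number for which
$$\max_{y\in J}|\Psi(a',y)-\Psi(a,y)|=1.$$
It exists because $\Psi(1,\cdot)<0$. On $[a,a']\times J$, we have $1\le\Psi\le6$, and hence $U\circ X=a_KW_K\circ\Psi$. Each row $\Psi(x,\cdot)$ of this rectangle has oscillation at least one. Moreover, for some $y_0\in J$, the column $\Psi(\cdot,y_0)$ covers an interval of length one.

*Step 2: the rows.* For $\sigma\in\{0,1\}^K$, put $t_\sigma=\frac12\sum_i\sigma_i41^{-i}$. Modulo one, $41^jt_\sigma$ is within $1/80$ of $(\sigma_1+\dots+\sigma_j)/2$. Thus, $u_j(t_\sigma)$ is within $\sin^2(\pi/80)<0.01$ of the parity of $\sigma_1+\dots+\sigma_j$. For $\sigma\ne\sigma'$, some $j$ therefore has $|u_j(t_\sigma)-u_j(t_{\sigma'})|>0.9$.

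Choose $x_\sigma\in[a,a']$ with $\Psi(x_\sigma,y_0)\equiv t_\sigma\pmod 1$. The functions $u_j$ have period one. By Lemma 6.2, the $2^K$ functions $W_K\circ\Psi(x_\sigma,\cdot)$ are pairwise more than $1/4$ apart in the uniform norm on $J$.

*Step 3: the volume count.* Let $g$ have rank $r$ and be within $a_K/16$ of $U\circ X$. The functions $g(x_\sigma,\cdot)/a_K$ on $J$ span a space of dimension at most $r$. They have norm at most $K+1/16$ and are pairwise more than $1/8$ apart. The balls of radius $1/16$ about them are disjoint and lie in the ball of radius $K+1/8$. Comparing volumes gives $2^K\le(16K+2)^r$, which is (6.2). ∎

The proof works with any two coordinates. Hence, the same bound holds for the matrix rank of every splitting of the coordinates into two nonempty groups.

## 7. Discussion

**The cost of the chart.** For fixed $L$, the choice of $s$ in Corollary 5.4 gives a distortion bound which is doubly exponential in $\sqrt{\log(1/\varepsilon)}$. The univariate factors are resolved on a correspondingly fine grid, and the constants grow quickly with $d$. The construction is therefore not a compression method. Its consequence for problem (ii) of [1] is that, for the fields of Corollary 5.4, nonsingularity alone cannot support a power-law lower bound. Such a bound must also constrain a quantity like distortion or storage.

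**Open problems.** (i) *The gap.* For fields of bounded $C^k$ norm which vanish on the boundary, the worst-case least rank lies between the orders $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $2^{C\sqrt{\log(1/\varepsilon)}}$. We have not determined it. The factor $C^s$ in Theorem 5.3 arises because each stage raises the grid size to a fixed power, and sampling pays for the logarithm of that size.

(ii) *One chart for all tolerances.* Proposition 4.1 moves points far along level sets, so the charts of successive stages need not converge. We do not know whether each Hölder field has a single homeomorphism which gives subpolynomial rank for all $\varepsilon$.

**Limitations.** The fields are scalar, which is used in the definition of the local range. On the full cube, they are assumed to vanish on the boundary. In Corollary 5.4(b) there is no such assumption, but the preimage of $\Omega$ need not be a box. The lower bound concerns the uniform norm and charts of the whole cube. It does not apply to a chart of an annular band.

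## Appendix A. Proofs

### A.1. Proof of Proposition 4.1

For an interior node $v$, let $B_v$ be the closed cube of side $1/N$ centered at $v$, which we call its *box*. The boxes lie in the interior of $Q$, and $|F-F(v)|\le b/2$ on $B_v$. Two interior nodes are adjacent if their boxes share a facet.

*Step 1: the clusters.* For $e\in\{0,1\}$, partition $\mathbb R$ into the intervals $[(8k+4e)b,(8k+4e+8)b)$, $k\in\mathbb Z$. A *cluster of type $e$* is a connected component of the graph of interior nodes at which $F$ lies in one such interval. The clusters of each type partition the interior nodes. On the union of the boxes of a cluster, $F$ has oscillation at most $9b$.

Fix $v$. For $p\in Q$, let $A(p)$ be the set of interior nodes within $1/N$ of $p$. It is nonempty and connected in the graph, and $A(p')\subset A(p)$ for $p'$ near $p$. Since $O_b(F,v)$ is connected, the union of the sets $A(p)$ over $p\in O_b(F,v)$ is connected in the graph.

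On this union, $|F-F(v)|<2b$. Every open interval of length $4b$ lies in an interval of one of the two partitions. Consequently, some cluster, of a type $e(v)$, contains both $v$ and a node $v'$ with $|v'-z_v|\le1/N$.

*Step 2: a closed curve through each cluster.* Rescale so that the boxes have side one. In each box, mark two *ports*, of types $0$ and $1$, at the center plus and minus $(1/4,0,\dots,0)$. Mark two points in the relative interior of each facet, in a translation-invariant way.

For each type $e$ and each nonempty set of facets of a box, fix a *template* of disjoint smooth arcs with the following properties.

- The arcs link the chosen facets in a cycle, and use each marked point of these facets once. For a single facet, one arc joins its two marked points.
- Apart from their endpoints, the arcs lie in the open box. Near their endpoints, they are straight and perpendicular to the facet.
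- One arc passes through the port of type $e$, and none passes through the other port.

For $d=2$, the first two properties are obtained by following the cyclic order of the sides. For $d\ge3$, they are obtained by general position. A diffeomorphism compactly supported in the open box then gives the third. For the empty set of facets, the template is a smooth simple closed curve in the open box with the third property.

In a cluster of type $e$, choose a spanning tree. In each box, place the template for the facets which the tree crosses. The union is one smooth simple closed curve $\gamma$. This follows by removing leaves of the tree: the arc in a leaf box joins the two ends on the shared facet, so the remaining facets of its neighbor are again linked in a cycle. The length of $\gamma$ is $\ell\le CN^d$.

Within a box and the boxes touching it, only finitely many configurations occur. Hence, there is $\rho\in(0,1/8)$, depending only on $d$, with these properties. The curvature of $\gamma$ is at most $1/(2\rho)$. Its closed Euclidean tube of radius $\rho$ is embedded and lies in the interior of the union of the boxes of the cluster. This tube misses the closed $\rho$-balls about the ports of type $1-e$.

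*Step 3: the twists.* Parametrize $\gamma$ periodically by arclength $t\in\mathbb R$. Let $\nu(t):\mathbb R^{d-1}\to\gamma'(t)^\perp$ be a parallel orthonormal normal frame, and put $\Theta(t,y)=\gamma(t)+\nu(t)y$ for $|y|_2\le\rho$. The columns of the Jacobian of $\Theta$ are orthogonal, with lengths in $[1/2,3/2]$. Also, $\Theta(t+\ell,y)=\Theta(t,\mathcal Oy)$ for a fixed orthogonal matrix $\mathcal O$.

Fix a smooth radial function $\beta$, compactly supported in $|y|_2<\rho$, with $\beta(0)=1$. Because $\beta$ is radial, the rule
$$\Theta(t,y)\longmapsto\Theta(t+\ell\beta(y),y)$$
defines a diffeomorphism of the tube, equal to the identity near its boundary. Its derivative and that of its inverse are bounded by $CN^d$.

The tubes of type $e$ are disjoint. Their twists, extended by the identity, give a chart $\Phi_e$ with $D(\Phi_e)\le CN^d$ and $\|F\circ\Phi_e-F\|_\infty\le9b$. It fixes the $\rho$-balls about the ports of type $1-e$ pointwise.

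*Step 4: the chart.* Let $e=e(v)$, and let $\gamma(t)$ and $\gamma(t')$ be the ports of type $e$ in $B_v$ and $B_{v'}$, with $t\le t'<t+\ell$. Choose $y$ with $|y|_2\le\rho$ and $\ell\beta(y)=t'-t$, and put $q_v=\Theta(t,y)$. Then $q_v$ and $\Phi_e(q_v)$ are within $\rho$ of these two ports, so $\Phi_{1-e}$ fixes both. For either value of $e$, it follows that $\Phi_0(\Phi_1(q_v))\in B_{v'}$.

We have $|q_v-v|\le3/8$. In each box, take the time-one flow of the constant vector $q_v-v$ multiplied by a fixed cutoff, which equals one on $|x-v|\le3/8$ and is compactly supported in the open box. Together these flows give a chart $P$ which preserves every box, sends each $v$ to $q_v$, and has $D(P)\le C$.

Return to the original scale, and put $Y=\Phi_0\circ\Phi_1\circ P$. Then $D(Y)\le CN^{2d}$, which is at most $N^C$ for a larger $C$. Since $Y(v)\in B_{v'}$, we have $|Y(v)-z_v|\le2/N$. The three factors change $F$ by at most $9b$, $9b$, and $b$. ∎

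### A.2. Proof of Lemma 6.2

Fix $y\in J$ and $0\le j\le K$, and put $t_1=\psi_1(y)$ and $t_2=\psi_2(y)$. Enlarge an interval $J'$ continuously from $\{y\}$ toward $J$. Stop when the longer of $\psi_1(J')$ and $\psi_2(J')$ has length $41^{-j-1}$. The rest of the argument is symmetric, so suppose that $\psi_1(J')$ has this length.

Since $\operatorname{Lip}W_j\le4\cdot41^j$, we have $|W_j\circ\psi_a-W_j(t_a)|\le4/41$ on $J'$ for $a=1,2$. The tail $W_K-W_j$ takes values in $[0,K-j]$. It equals $0$ on $41^{-j-1}\mathbb Z$. Because $41$ is odd, it equals $K-j$ on $41^{-j-1}(\mathbb Z+\frac12)$. The interval $\psi_1(J')$ meets both of these sets.

At a point of $J'$ which $\psi_1$ maps into the first set, the hypothesis gives
$$W_j(t_2)-\tfrac4{41}\le W_j(t_1)+\tfrac4{41}+\tfrac14.$$
At a point which $\psi_1$ maps into the second set, it gives
$$W_j(t_1)-\tfrac4{41}+K-j\le W_j(t_2)+\tfrac4{41}+K-j+\tfrac14.$$
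Hence, $|W_j(t_1)-W_j(t_2)|\le\frac14+\frac8{41}<0.45$ for every $0\le j\le K$. Since $u_j=W_j-W_{j-1}$, the lemma follows. ∎
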